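\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbf T}\newcommand{\X}{\mathbf X}\newcommand{\K}{\mathbf K}
\newcommand{\Z}{\mathbf Z}\newcommand{\C}{\mathbf C}\newcommand{\B}{\mathbf B}
\newcommand{\z}{\mathbf z}\newcommand{\y}{\mathbf y}\newcommand{\x}{\mathbf x}
\newcommand{\cc}{\mathbf c}\newcommand{\bb}{\mathbf b}\newcommand{\s}{\mathbf s}
\newcommand{\w}{\mathbf w}\newcommand{\Q}{\mathbb Q}\newcommand{\E}{\mathbb E}
\newcommand{\hH}{\widehat H}

\title{Almost-lossless compression of a random tensor of arbitrary rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
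\maketitle

\begin{abstract}
We find the first-order limit of almost-lossless compression, with a strong converse, for a random tensor whose canonical polyadic factors take values in arbitrary finite real alphabets and whose number of components grows at an arbitrary rate. The limit is a minimum over rational subspaces determined by the alphabets, and it can have several phase transitions.
\end{abstract}

\section{Introduction}
Multiway arrays are a standard format for data in signal processing and machine learning. One of the basic models for them is the canonical polyadic (CP) decomposition into $R$ rank-one components \cite{KB}. A tensor of order $N$ and side $n$ with such a decomposition can be stored by storing its $N$ factor matrices of size $n\times R$. It is natural to ask when this is optimal, and what should be stored when it is not.

Vu \cite{Vu} settled the case of fixed $R$. If the factor entries are independent, with a finite-alphabet law $P_{i,r}$ in column $r$ of factor $i$, then $n\sum_{i,r}H(P_{i,r})+o(n)$ nats are necessary and sufficient. The converse there uses full column rank of the factors and uniqueness theorems such as Kruskal's \cite{Kr}, so it cannot go beyond $R=n$. We remove the restriction on $R$. For every sequence $R=R(n)$ and every fixed error probability in $(0,1)$, Theorem~\ref{main} shows that the optimal code length is asymptotic to
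\begin{equation}\label{Phi}
\Phi_n=\min_{U}\Big\{nR\,h(U)+\tfrac12\dim(U)\,n^N\log(R+1)\Big\}.
\end{equation}
Here $U$ ranges over the subspaces of a finite-dimensional $\Q$-vector space $D\subset\mathbb R$ built from the alphabets, and $nR\,h(U)$ is the entropy of the factors after identifying letters that act alike modulo $U$. An optimal code stores the part of the tensor outside $U$ through the factors, and the part inside $U$ entry by entry. The term $U=0$ is Vu's formula. It remains correct exactly up to an explicit rank of order $n^{N-1}\log n$.

This rank exceeds the scale $n^{N-1}$ at which the number of parameters reaches the number of entries. Results on generic identifiability \cite{COV}, on linear independence of random Boolean tensor powers \cite{Luh}, and on decomposing random sign tensors \cite{JMX} stay within the corresponding dimension counts. Matrix factorization with $R$ proportional to $n$ has been studied by the replica method \cite{KKM}. The closest precedents for \eqref{Phi} are coin weighing \cite{ER} and the pooled data problem \cite{ERK,SC}. There each measurement carries half a logarithm of information per dimension, and the threshold involves merged letters. In those problems the design matrix is known, which corresponds to knowing all factors but one. Our main task is to handle several unknown factors.

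We hide the factors one at a time and show that each new slice of the tensor removes a definite share of the remaining uncertainty. Several ingredients are adapted from other settings: the Fourier approach to anti-concentration \cite{Ha}, pinning \cite{Mo,RT}, entropic sumset estimates \cite{Tao}, and Harder--Narasimhan filtrations \cite{HN}. The mixing of slices in Lemma~\ref{key} resembles polarization \cite{Ar}, and the recursion that follows it was suggested by spatial coupling \cite{GMU}. All the versions that we need are proved below.

Section~\ref{s2} fixes the model and the notation. Section~\ref{s3} treats a single unknown factor. Section~\ref{s4} evaluates \eqref{Phi} in three examples and explains what is still missing. Section~\ref{s5} proves the general result.

\section{Preliminaries}\label{s2}
Fix integers $N\ge2$ and $\tau\ge1$. For $i\in[1:N]$ and $r\in[1:\tau]$, let $P_{i,r}$ be a finitely supported law on $\mathbb R$ that is not a point mass, and put $P_{i,r+\tau}=P_{i,r}$. Let $R=R(n)$ be any positive multiple of $\tau$. The factor matrices $\X_i=[\mathbf a_{1i},\dots,\mathbf a_{Ri}]\in\mathbb R^{n\times R}$ have jointly independent entries, those of $\mathbf a_{ri}$ having law $P_{i,r}$. The source is
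\[
\T=\sum_{r=1}^R\mathbf a_{r1}\circ\dots\circ\mathbf a_{rN}.
\]
The model of \cite{Vu} is the case $R=\tau$, and $\tau=1$ gives identically distributed components. The \emph{type} of $r$ is $r\bmod\tau$, and a \emph{period} is a set $[l\tau+1:(l+1)\tau]$. Logarithms are natural. Asymptotic statements refer to $n\to\infty$, possibly along a subsequence.

\begin{definition}
A compression scheme of size $M$ is a map $\phi$ from tensors to $[1:M]$ together with a map $\phi'$ from $[1:M]$ to tensors. We write $M^\star(n,\epsilon)$ for the least size of a scheme with $\Pr\{\phi'(\phi(\T))\ne\T\}\le\epsilon$.
\end{definition}

All spans, subspaces and dimensions are over $\Q$. A product of subspaces of $\mathbb R$ means the span of the products of their elements. Let $D_{i,r}$ be the span of the differences of points in the support of $P_{i,r}$, and put
\[
D'_{i,r}=\prod_{l\ne i}D_{l,r},\qquad D=\sum_{r=1}^\tau\prod_{i=1}^ND_{i,r}.
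\]

\begin{definition}
For a subspace $U\subseteq D$, let $U_{i,r}=\{x\in D_{i,r}:xD'_{i,r}\subseteq U\}$ and
\[
h(U)=\frac1\tau\sum_{r=1}^\tau\sum_{i=1}^NH(P_{i,r}\bmod U_{i,r}),
\]
where $P_{i,r}\bmod U_{i,r}$ is the image of $P_{i,r}$ in $\mathbb R/U_{i,r}$.
\end{definition}

The function $h$ takes finitely many values and vanishes only at $D$. Also $R\,h(0)=\sum_{i}\sum_{r\le R}H(P_{i,r})$.

\begin{remark}\label{shift}
Translate each $P_{i,r}$ so that its support contains $0$. This changes neither $D$ nor $h$. It changes $\T$ by a sum of $2^N-1$ tensors, each constant along some mode, whose entries are sums of $R$ numbers from a fixed finite set. The change therefore takes at most $\exp(O(n^{N-1}\log(R+1)))$ values. Until Theorem~\ref{main}, except in the examples, we assume that every support contains $0$. The entries of $\T$ then lie in $D$.
\end{remark}

For an array with entries in $D$, we write $[\,\cdot\,]_U$ for its entrywise reduction modulo $U$. For an array of factor entries, the same symbol means that an entry belonging to factor $i$ and component $r$ is reduced modulo $U_{i,r}$. We also put $\dim[U]_F=\dim((U+F)/F)$.

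Three facts will be used repeatedly. First, $[\T]_U$ is a function of $[\X_1]_U,\dots,[\X_N]_U$, as one sees by changing one factor at a time. Second, for either kind of array, $f(U)=H([\,\cdot\,]_U\mid W)$ is nonincreasing and submodular:
\[
f(U\cap U')+f(U+U')\le f(U)+f(U').
\]
Indeed, the reductions modulo $U$ and $U'$ together determine the reduction modulo $U\cap U'$, and each determines the one modulo $U+U'$. Third, suppose that every entry of $\mathbf v\in D^m$ is a sum of at most $R$ independent variables with values in a fixed finite subset of $D$. Then for fixed $G\subseteq F$,
\begin{equation}\label{cap}
H([\mathbf v]_G\mid[\mathbf v]_F)\le m\dim(F/G)\big(\tfrac12\log R+O(1)\big).
\end{equation}
To see this, choose $\dim(F/G)$ linear functionals on $D$ that vanish on $G$, separate the points of $F/G$, and are integer-valued on the finite set. Their values and $[\mathbf v]_F$ determine $[\mathbf v]_G$. An integer variable of variance $O(R)$ has entropy at most $\frac12\log R+O(1)$.

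\begin{lemma}\label{flag}
Let $f$ be bounded, nonincreasing and submodular on the subspaces between $F'$ and $F$. There are a chain $F'=G_0\subsetneq\dots\subsetneq G_s=F$ and slopes $\mu_1\ge\dots\ge\mu_s\ge0$ such that
\[
f(G_{l-1})-f(U)\le\mu_l\dim(U/G_{l-1})\qquad(G_{l-1}\subseteq U\subseteq F),
\]
with equality at $U=G_l$.
\end{lemma}
\begin{proof}
Assume $F'\ne F$, and let $\mu_1$ be the supremum of $(f(F')-f(U))/\dim(U/F')$ over $U\ne F'$. The function $\tilde f(U)=f(U)-f(F')+\mu_1\dim(U/F')$ is nonnegative and submodular. Let $k>\dim F'$ be the largest dimension in which its infimum is zero, so that $\tilde f\ge\delta>0$ in higher dimensions. If $U,U'$ have dimension $k$ and $\tilde f(U),\tilde f(U')<\delta/2$, then $\tilde f(U+U')<\delta$, and hence $U=U'$. The infimum is therefore attained at some $G_1$ of dimension $k$. Repeat the construction above $G_1$. The next slope is at most $\mu_1$ by the definition of $\mu_1$.
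\end{proof}

We call this chain a \emph{flag} of $f$. For a flag of $h$ between $0$ and $D$, put $d_l=\dim(G_l/G_{l-1})$ and
\begin{equation}\label{Psi}
\Psi_n=\sum_{l=1}^sd_l\min\Big\{nR\mu_l,\ \tfrac12n^N\log(R+1)\Big\}.
\end{equation}
Its slopes are positive, and $\mu_1=\max_{U\ne0}(h(0)-h(U))/\dim U$. Since the slopes are ordered, $\Psi_n$ is the value of the expression in \eqref{Phi} at one of the $G_l$. Thus $\Psi_n\ge\Phi_n$.

\section{Compression with one unknown factor}\label{s3}
For the later induction we allow $\X_i$ to have $n_i$ rows, where $n_i=\Theta(n)$. The \emph{critical regime} is $R=\Theta(n^{N-1}\log n)$. Put
\[
L=\tfrac{N-1}2\log n,
\]
so that $L\sim\frac12\log R$ in this regime. Fix a mode $j$ and let $m=\prod_{i\ne j}n_i$. Let $\K$ be the $m\times R$ matrix whose column $\mathbf k_r$ is the vectorized outer product of the $\mathbf a_{ri}$, $i\ne j$. The slices of $\T$ along mode $j$ are the vectors $\K\z$, where $\z$ runs through the transposed rows of $\X_j$. In the critical regime $mL=\Theta(R)$.

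We first bound the point probabilities of sums of columns of $\K$. Write $\|x\|$ for the distance from $x$ to $\mathbb Z$, and $e(x)=\exp(2\pi\mathrm ix)$. The next lemma is a form of a classical lemma of Vinogradov; compare \cite[Section~3]{GT}.

\begin{lemma}\label{vin}
Let $0<\delta\le1$ and $0<\lambda\le\delta^2/16$. If $\|kx\|\le\lambda$ for at least $\delta J$ integers $k\in[1:J]$, then $\|qx\|\le32\lambda/(\delta^2J)$ for some integer $1\le q\le2/\delta$.
\end{lemma}
\begin{proof}
If $\delta J<2$, take for $q$ any of these integers. Otherwise two of them differ by some $q\le2/\delta$, and $\rho=\|qx\|\le2\lambda$. Assume $\rho>0$. Along a residue class modulo $q$, the point $kx$ moves around $\mathbb R/\mathbb Z$ in steps of length $\rho$. It passes through $[-\lambda,\lambda]$ at most $J\rho+2$ times, with at most $4\lambda/\rho$ terms in each passage. Hence $\delta J\le4q\lambda J+8q\lambda/\rho$. Since $4q\lambda\le\delta/2$, the claim follows.
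\end{proof}

Let $c$ be the smallest positive atom of the laws $P_{i,r}$. Let $\w_1,\dots,\w_d$ be vectors of lengths $\Theta(n)$ with independent entries, equal to $1$ and $-1$ with probability $c/4$ each and to $0$ otherwise. For an array $\theta$ over $\mathbb R/\mathbb Z$, put
\[
\psi(\theta)=\E\,e(\langle\theta,\w_1\circ\dots\circ\w_d\rangle).
\]
A single entry has characteristic function $1-c\sin^2\pi x\in[0,\exp(-4c\|x\|^2)]$. In particular $0\le\psi\le1$.

\begin{lemma}\label{spec}
Fix $d\ge1$ and $\gamma\in(0,1)$, and let $m$ denote the number of entries of $\theta$. There are a positive integer $Q$ and a constant $\Gamma$ such that the following holds for large $n$ and all $J\ge1$. If $\psi(k\theta)\ge\gamma$ for at least $\gamma J$ integers $k\in[1:J]$, then $\|Q\theta_u\|\le\Gamma/(J\sqrt m)$ for all but $\gamma m$ entries $u$.
\end{lemma}
\begin{proof}
For a given $d$ it suffices to treat $J=1$. Indeed, apply that case with $\gamma/2$ to each of the given arrays $k\theta$. All but $\gamma m$ entries then satisfy $\|kQ\theta_u\|\le\Gamma/\sqrt m$ for at least half of these $k$. Apply Lemma~\ref{vin} to $Q\theta_u$, and replace $Q$ by $\lfloor4/\gamma\rfloor!\,Q$.

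Now let $\psi(\theta)\ge\gamma$ and use induction on $d$. If $d=1$, then $\sum_u\|\theta_u\|^2=O(1)$, and Markov's inequality gives the claim. If $d\ge2$, let $\theta^1,\dots,\theta^\nu$ be the slices along the last mode. Put $\w'=\w_1\circ\dots\circ\w_{d-1}$, and let $\psi'$ be its characteristic function. Then
\[
\gamma\le\E\exp\Big(-4c\sum_{i=1}^\nu\|\langle\theta^i,\w'\rangle\|^2\Big),
\]
so the sum is $O(1)$ on an event of probability at least $\gamma/2$. Two uses of Markov's inequality give $\lambda=\Theta(\nu^{-1/2})$ such that
\[
\Pr\{\|\langle\theta^i,\w'\rangle\|\le\lambda\}\ge\gamma/4
\]
for all but $\gamma\nu/2$ indices $i$. Put $J'=\lfloor1/(8\lambda)\rfloor$. The Fej\'er kernel $\sum_{|k|<J'}(1-|k|/J')e(kx)$ is nonnegative, and is at least $J'/2$ when $\|x\|\le\lambda$. For these $i$ we get $1+2\sum_{k=1}^{J'}\psi'(k\theta^i)\ge\gamma J'/8$. For large $n$, it follows that $\psi'(k\theta^i)\ge\gamma/40$ for at least $\gamma J'/40$ values of $k$. By induction, all but a fraction $\gamma/40$ of the entries of $\theta^i$ satisfy $\|Q\theta^i_u\|\le\Gamma/(J'\sqrt{m/\nu})=O(m^{-1/2})$.
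\end{proof}

\begin{lemma}\label{anti}
Let $s=\Omega(n^{N-1}\log n)$. Let $S_1,\dots,S_f$ be a fixed number of disjoint sets, each consisting of at least $s$ indices of a single type. Let $\ell_l$ be a fixed linear map defined on $D'_{j,r}$ for $r\in S_l$. Suppose that these maps have a common target and that their images span a space of dimension $\kappa$. Applying the maps entrywise, we have
\[
\sup_{\mathbf v}\Pr\Big\{\sum_l\sum_{r\in S_l}\ell_l(\mathbf k_r)=\mathbf v\Big\}\le s^{-(\kappa-o(1))m/2}.
\]
\end{lemma}
\begin{proof}
Assume $\kappa\ge1$ and put $d=N-1$. The span has a basis of vectors $\ell_l(\prod_{i\ne j}\delta_i)$, where each $\delta_i$ is a nonzero letter of $P_{i,r}$ and $r\in S_l$. Use coordinates in this basis, multiplied by a fixed positive integer $b$ that makes all the $\ell_l(\mathbf k_r)$ integral. By Fourier inversion, the probability is at most $\int\prod_r|\varphi_r(\theta^1,\dots,\theta^\kappa)|$. Here $\varphi_r$ is the characteristic function of the $r$th summand, and each $\theta^t$ ranges over $(\mathbb R/\mathbb Z)^m$.

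Assign $\lfloor s/\kappa\rfloor$ indices from the appropriate $S_l$ to each basis vector, using no index twice. Suppose that $r$ is assigned to the $t$th one. Generate each entry of $\mathbf a_{ri}$ by marking it with probability $c$. A marked entry is $\delta_i$ times a fair bit, and an unmarked entry is drawn from the remaining mass. Condition on the marks and on the unmarked entries, and apply the Cauchy--Schwarz inequality once in each of the $d$ modes. This differences the phase in every mode and leaves only its top multilinear part. Averaging with Jensen's inequality gives $|\varphi_r|^{2^d}\le\psi(b\theta^t)$. Multiplication by $b$ preserves Haar measure, so it remains to prove
\begin{equation}\label{integral}
\int\psi^{s'}\le s^{-(1-o(1))m/2},\qquad s'=2^{-d}\lfloor s/\kappa\rfloor.
\end{equation}

Since $m\log s=O(s)$, every sufficiently small fixed $\gamma<1/2$ satisfies $\gamma^{s'}\le s^{-m/2}$. Put $J=\lfloor\sqrt{s'/(m\log s)}\rfloor$. If $J=0$, let $\mathcal B=\{\psi\ge\gamma\}$. Otherwise let $\mathcal B=\{\psi\ge1-1/(2J^2)\}$. On the latter set $\psi(k\theta)\ge1/2$ for all $k\le J$, because $1-\cos kx\le k^2(1-\cos x)$. In both cases $\psi^{s'}\le s^{-m/2}$ outside $\mathcal B$, and $\max(J,1)\sqrt m\ge s^{1/2-o(1)}$. By Lemma~\ref{spec}, the measure of $\mathcal B$ is at most $2^ms^{-(1-\gamma-o(1))m/2}$. Letting $\gamma\to0$ proves \eqref{integral}.
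\end{proof}

Let $\Z$ be an $R\times q$ matrix, independent of $\K$, whose columns are independent copies of $\z$. For $q=1$, the next theorem bounds the entropy of a slice when the other factors are known. We will also need it for generic combinations of several slices.

\begin{theorem}\label{one}
Fix subspaces $F_1,\dots,F_q,F_+$ of $D$. There is a nonzero polynomial in $q^2$ variables with the following property. For every fixed integer matrix $\C=[\cc_1,\dots,\cc_q]$ at which it does not vanish, in the critical regime,
\[
H\big(([\K\Z\cc_l]_{F_l})_{l\le q}\mid\K,[\Z]_{F_+}\big)\ge\min_{U\subseteq F_+}\Big\{mL\sum_{l=1}^q\dim[U]_{F_l}+qH([\z]_U\mid[\z]_{F_+})\Big\}-o(R).
\]
For $q=1$ one may take $\C=1$.
\end{theorem}
\begin{proof}
Denote the observation on the left by $\mathcal O$. By the chain rule, it suffices to show that $H(\Z\mid\mathcal O,\K,[\Z]_{F_+})\le\Lambda+o(R)$, where
\[
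\Lambda=\max_{U\subseteq F_+}\Big\{qH(\z\mid[\z]_U)-mL\sum_l\dim[U]_{F_l}\Big\}\ge0.
\]
Call a column \emph{typical} if, within each type, its entries lie in the support and their frequencies are within $R^{-1/3}$ of their probabilities. All columns of $\Z$ are typical with probability $1-o(1)$. By the method of types \cite{CT}, at most $\exp(H(\z\mid[\z]_U)+o(R))$ typical columns have a given reduction $[\,\cdot\,]_U$.

Fix a value of $\Z$ and a small $\delta>0$. A \emph{candidate} is a matrix $\Z'$ with typical columns and $[\Z']_{F_+}=[\Z]_{F_+}$. Call a row of $\Z'-\Z$ \emph{frequent} if at least $\delta R$ rows of its type have the same value. Let $E\subseteq F_+^q$ be the sum of the spaces $D'_{j,r}\x$, over the frequent rows $r$ with values $\x$. The space $E$ belongs to a finite family that depends on neither $n$ nor $\delta$. Put
\[
E_l=\{x_l:\x\in E,\ x_1=\dots=x_{l-1}=0\}\subseteq F_+.
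\]

There are $O(\delta R)$ infrequent rows. Fix $E$, and fix the positions and values of these rows. If two such candidates agree in their first $l-1$ columns, then their $l$th columns have the same reduction $[\,\cdot\,]_{E_l}$. Hence the number of candidates with a given $E$ is at most
\begin{equation}\label{count}
\exp\Big(\sum_lH(\z\mid[\z]_{E_l})+O(\delta\log(1/\delta))R+o(R)\Big).
\end{equation}

Let $\kappa(E)$ be the rank on $E$ of the map $\x\mapsto([\x\cc_l]_{F_l})_l$. Condition on the columns of $\K$ indexed by infrequent rows. Lemma~\ref{anti} shows that a given candidate produces the same observation as $\Z$ with probability at most $\exp(-\kappa(E)mL+o(R))$.

If $\C$ is the permutation matrix that sends coordinate $l$ to position $\pi(l)$, triangularity gives $\kappa(E)\ge\sum_l\dim[E_l]_{F_{\pi(l)}}$. Averaging over $\pi$, we see that some permutation matrix satisfies
\begin{equation}\label{rank}
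\kappa(E)\ge\frac1q\sum_l\sum_{l'}\dim[E_l]_{F_{l'}}.
\end{equation}
A minor that witnesses this rank is a nonzero polynomial in $\C$. Take the product of these minors over the finite family of spaces $E$. Where it does not vanish, \eqref{rank} holds for all $E$.

By \eqref{count} and \eqref{rank}, the expected number of candidates that produce $\mathcal O$ is at most $\exp(\Lambda+O(\delta\log(1/\delta))R+o(R))$, uniformly in $\Z$. This list is determined by $(\mathcal O,\K,[\Z]_{F_+})$, and it contains $\Z$ with probability $1-o(1)$. Jensen's inequality bounds the conditional entropy by $\Lambda+O(\delta\log(1/\delta))R+o(R)$. Let $\delta\to0$.
\end{proof}

\section{Examples of high-rank compression}\label{s4}
We evaluate the limit in three cases, all with $\tau=1$, and omit the index $r$.

\textit{Example 1}: Suppose that all letters are rational. Then $D=\Q$ and
\[
\Phi_n=\min\Big\{nR\sum_iH(P_i),\ \tfrac12n^N\log(R+1)\Big\}.
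\]
One stores either the factors or the entries. For uniform signs and $N=3$, the change occurs at $R\sim\frac13n^2\log_2n$.

\textit{Example 2}: Let $N=2$, let $P_1$ be uniform on $\{0,1,\dots,7,\sqrt2\}$, and let $P_2$ be uniform on $\{0,1\}$. Then $D=\Q+\Q\sqrt2$. In bits, $h(0)=\log_218$ and $h(0)-h(\Q)=8/3$. Every other line identifies at most two letters. Thus $0\subset\Q\subset D$ is a flag, with slopes $8/3$ and $\log_218-8/3$. There are two transitions, at
\[
R\sim\tfrac3{16}\,n\log_2n\qquad\text{and}\qquad R\sim(0.3326\ldots)\,n\log_2n.
\]
Between them, an optimal code stores $\X_2$, the positions of $\sqrt2$ in $\X_1$, and the rational coordinate of every entry of $\T$. This is shorter by a constant factor than storing either the factors or all the entries.

\textit{Example 3}: Suppose that $P_i$ has $k_i$ letters, and that all $\sum_ik_i$ letters are algebraically independent. This holds for Lebesgue-almost every choice of alphabets. Then $D\cong D_1\otimes\dots\otimes D_N$. Let $P_i^{(t)}$ be obtained by merging the $k_i-t+1$ most likely letters. If $U$ leaves $t_i$ classes of letters in mode $i$, then $\dim U\ge\prod_i(k_i-1)-\prod_i(t_i-1)$. Also $h(U)\ge\sum_iH(P_i^{(t_i)})$, by majorization. Conversely, the smallest $U$ that merges these most likely letters has exactly this dimension and at most this entropy. Therefore
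\[
\Phi_n=\min_{1\le t_i\le k_i}\Big\{nR\sum_iH(P_i^{(t_i)})+\tfrac12\Big(\prod_i(k_i-1)-\prod_i(t_i-1)\Big)n^N\log(R+1)\Big\}.
\]
Merged laws of this kind also govern the pooled data threshold \cite{ERK,SC}.

Theorem~\ref{one} does not give a matching converse even in Example 1. Conditioning on all factors but one retains only one term of $\sum_iH(P_i)$. To recover the whole sum, we must show that a slice $\K\z$ carries the information in $\z$ and also uses its spare capacity to reveal $\K$.

\section{Compression of a tensor of arbitrary rank}\label{s5}
The converse rests on the following statement. It says that the factors are nearly determined unless counting rules this out in some subspace. Write $\X_{\le j}=(\X_1,\dots,\X_j)$, and define $\X_{<j}$ and $\X_{>j}$ similarly.

\begin{proposition}\label{rec}
Fix $j\in[0:N]$ and subspaces $F_-\subseteq F_+$ of $D$. In the critical regime, suppose that every $U$ between $F_-$ and $F_+$ satisfies
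\begin{equation}\label{hall}
H([\X_{\le j}]_{F_-}\mid[\X_{\le j}]_U)\le n_1\cdots n_N\,L\dim(U/F_-)+o(nR).
\end{equation}
Then $H\big([\X_{\le j}]_{F_-}\mid[\T]_{F_-},[\X_{\le j}]_{F_+},\X_{>j}\big)=o(nR)$.
\end{proposition}

We use induction on $j$, and the case $j=0$ is empty. In the next two lemmas, fix $j\ge1$ and assume \eqref{hall}. Assume also the proposition for $j-1$, for all sizes and all pairs of subspaces.

Put $A=\X_{<j}$ and $Y=\X_{>j}$, so that $(A,Y)$ determines $\K$. Let $S$ be a union of periods with $|S|/R\to\sigma>0$. A subscript $S$ means restriction to these components. Let $W$ be any finitely valued random variable that determines $Y$ and $[A]_{F_+}$. The vector $\z$ and the matrix $\Z$ are independent of $(A,W)$. A \emph{fresh} variable is independent of everything introduced before it. Write $\hH=H/(mL)$, and for $U\subseteq F_+$ put
\begin{align*}
\eta(U)&=\lim\frac1{n_j}\hH([A]_U\mid[A]_{F_+}),&\chi(U)&=\lim\hH([\z]_U\mid[\z]_{F_+}),\\
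\alpha(U)&=\lim\frac1{\sigma n_j}\hH([A_S]_U\mid W),&\xi(U)&=\lim\hH([\K\z]_U\mid[\z]_{F_+},W).
\end{align*}
The sequences are bounded and there are countably many subspaces. Thus every subsequence has a further subsequence along which all these limits exist.

The first lemma constructs a function $g$ that measures how much entropy the uncertainty in $A_S$ contributes to a slice.

\begin{lemma}\label{noise}
Along a further subsequence, there is a submodular function $g$ on the subspaces of $D$ such that the following hold for all $G\subseteq F$.
\begin{enumerate}
\item[(a)] $0\le g(G)-g(F)\le\dim(F/G)$.
\item[(b)] For every fixed invertible $q\times q$ matrix $\C$ with positive integer entries, and every $p\le q$,
\[
\liminf\hH\big([\K\Z\cc_p]_G\mid[\K\Z\cc_p]_F,(\K\Z\cc_l)_{l\ne p},\Z,W\big)\ge g(G)-g(F).
\]
\item[(c)] Suppose that $F\subseteq F_+$, $\mu\ge0$, and $\eta(G)-\eta(U)\le\mu\dim(U/G)$ whenever $G\subseteq U\subseteq F$. Then $\alpha(G)-\alpha(F)\le\mu\,(g(G)-g(F))$.
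\end{enumerate}
\end{lemma}
\begin{proof}
Let $k$ be the largest power of two not exceeding $\log n$. After deleting fewer than $k$ periods, which does not change $\alpha$, split the periods in $S$ into equal cells $S_1,\dots,S_k$. Choose this ordered partition uniformly and independently of everything else, and include it in $W$. Entropies below are then invariant under relabelling the cells. Independence statements are understood given the partition. For a fresh copy $\y$ of $\z$, put $\s_i=\K_{S_i}\y_{S_i}$. By \eqref{cap}, $H(\s_i\mid W)=O(R)$.

\emph{Pinning.} Let $W_t$ consist of $W$ and $t$ versions of $(\y,\s_1,\dots,\s_k)$, formed with the same $\K$ and fresh vectors. The number $u_t=H(\s_i\mid\y,W_t)$ is nonincreasing in $t$. With $\nu=\lfloor n^{1/4}\rfloor$, choose $t\le\nu^2$ such that $u_t-u_{t+\nu}=O(R/\nu)$, and put $W'=W_t$. Then
\begin{equation}\label{cost}
H(W'\mid W)=O(\nu^2kR)=o(nR).
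\end{equation}
Suppose that $\y_{S_i}$ is independent of $(A,W',V')$ for some variable $V'$. Form $\nu$ further versions $\s_i^1,\dots,\s_i^\nu$ from fresh vectors $\y^1,\dots,\y^\nu$. The chain rule gives
\[
\nu u_{t+\nu}\le H(\s_i^1,\dots,\s_i^\nu\mid\y^1,\dots,\y^\nu,W')\le H(V'\mid W')+\nu H(\s_i\mid\y_{S_i},V',W').
\]
Now let $V$ satisfy $H(V\mid W')=O(R)$, with $\y$ independent of $(A,W',V)$. Let $V'$ consist of $V$, the entries of $\y$ outside $S_i$, and the $\s_l$ with $l\ne i$. We obtain $I(\s_i;V,(\s_l)_{l\ne i}\mid\y,W')=O(kR/\nu)$. Another use of the chain rule gives, uniformly in $\mathcal I\subseteq[1:k]$,
\begin{equation}\label{ind}
I\big((\s_i)_{i\in\mathcal I};V,(\s_i)_{i\notin\mathcal I}\mid\y,W'\big)=O(k^2R/\nu)=o(R).
\end{equation}

\emph{Definition of $g$ and proof of (a).} Pass to a subsequence along which
\[
g_\rho(U)=\lim\hH([\s_1+\dots+\s_{\rho k}]_U\mid\y,W')
\]
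exists for every $U$ and every dyadic rational $\rho\in(0,1]$. Conditioning on some of the summands and using \eqref{ind} shows that $g_\rho(U)$ is nondecreasing in $\rho$. Put $g(U)=\lim_{\rho\to0}g_\rho(U)$. Submodularity passes to the limit, and (a) follows from \eqref{cap}.

\emph{Proof of (b).} Fix a small dyadic $\rho$. Let $\bb_1,\bb_2,\dots$ be the sums of the $\s_i$ over disjoint groups of $\rho k$ cells, and let $\B=[\bb_1,\dots,\bb_q]$. Take a fresh copy $\Z^0$ of $\Z$. For each $l\le q$, overwrite the entries of its $l$th column in the $l$th group by those of $\y$. The groups are disjoint, so the result has the law of $\Z$ and is independent of $(A,W')$. Call it $\Z$. Then $\K\Z=\B+\mathbf V_0$, where $\mathbf V_0$ is determined by $\K$, $\Z^0$ and the partition. Thus \eqref{ind} applies with $V=(\Z^0,\mathbf V_0)$.

In the rest of this step, all entropies are conditioned on $(\y,W')$. The symbols $\approx$, $\lesssim$ and $\gtrsim$ allow additive errors that vanish as first $n\to\infty$ and then $\rho\to0$. We claim that every column $\cc$ of $\C$ and every fixed $U$ satisfy
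\begin{equation}\label{dil}
\hH([\B\cc]_U)\approx g(U).
\end{equation}
For the lower bound, condition on $\bb_2,\dots,\bb_q$ and use \eqref{ind}. For the upper bound, work modulo $U$ and put $a=\sum_lc_l$. Pair each of $\bb_{q+1},\dots,\bb_{q+a}$ with one of $\bb_1,\dots,\bb_q$, using $\bb_l$ exactly $c_l$ times. Let $\Pi$ be the list of the $a$ pair sums. Then $\hH(\Pi)\le ag_{2\rho}(U)+o(1)$, while \eqref{ind} gives $\hH(\Pi\mid\B)\ge ag_\rho(U)-o(1)$. Given $\Pi$, the sum $\bb_{q+1}+\dots+\bb_{q+a}$ determines $[\B\cc]_U$. Hence
\[
\hH([\B\cc]_U)\le\hH([\B\cc]_U\mid\Pi)+\frac{I(\Pi;\B)}{mL}\le g_{a\rho}(U)+a\big(g_{2\rho}(U)-g_\rho(U)\big)+o(1),
\]
which proves \eqref{dil}.

Since $\C$ is invertible, \eqref{ind} gives $\hH(\B\C\mid V)\approx qg(0)$. Together with \eqref{dil} for $U=0$, this implies
\[
\frac1{mL}I\big(\B\cc_p;V,(\B\cc_l)_{l\ne p}\big)\approx0.
\]
After conditioning on $V$, $\y$ and $W'$, the entropy in (b) is therefore at least
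\[
\hH\big([\B\cc_p]_G\mid[\B\cc_p]_F,(\B\cc_l)_{l\ne p},V\big)\gtrsim\hH([\B\cc_p]_G)-\hH([\B\cc_p]_F)\approx g(G)-g(F).
\]

\emph{Proof of (c).} If $\mu=0$, then $\eta(G)=\eta(F)$ and so $\alpha(G)=\alpha(F)$. Let $\mu>0$, and let $1/\rho$ be a power of two. Divide the cells into $1/\rho$ equal groups, and let $S'$ be the union of one group. Consider the tensor with components $S'$ whose $j$th factor consists of $t'=\lceil\mu\rho\sigma n_j\rceil$ fresh rows. It is in the critical regime. For $G\subseteq U\subseteq F$,
\[
H([A_{S'}]_G\mid[A_{S'}]_U)=\rho\sigma n_jmL\,(\eta(G)-\eta(U))+o(nR)\le t'mL\dim(U/G)+o(nR).
\]
By the proposition for $j-1$, the entropy of $[A_{S'}]_G$ is $o(nR)$ given $[A_{S'}]_F$, $Y$, the fresh rows, and the $t'$ slices modulo $G$. Moreover, $[A_{S'}]_F$, $Y$ and a row determine the corresponding slice modulo $F$. Subadditivity over the slices gives
\[
H([A_{S'}]_G\mid[A_{S'}]_F,W')\le t'mL\,(g_\rho(G)-g_\rho(F))+o(nR).
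\]
Sum over the groups and use \eqref{cost}. This yields $\alpha(G)-\alpha(F)\le\mu(g_\rho(G)-g_\rho(F))$. Let $\rho\to0$.
\end{proof}

We can now combine the contributions of $\z$ and of $A_S$ to one slice.

\begin{lemma}\label{key}
Uniformly in $W$,
\[
H([\K\z]_{F_-}\mid[\z]_{F_+},W)\ge H([\z]_{F_-}\mid[\z]_{F_+})+\frac1{\sigma n_j}H([A_S]_{F_-}\mid W)-o(R).
\]
\end{lemma}
\begin{proof}
The sequence of variables $W$ and the initial subsequence were arbitrary. It therefore suffices to prove $\xi(F_-)\ge\chi(F_-)+\alpha(F_-)$. For $G$ between $F_-$ and $F_+$, define
\[
v(G)=\min_{G\subseteq U\subseteq F_+}\{\dim(U/G)+\chi(U)\},\qquad\omega(G)=\dim G+v(G)+\eta(G).
\]
Assumption \eqref{hall} says that $F_-$ minimizes $\dim U+\chi(U)+\eta(U)$ between $F_-$ and $F_+$. Since $\eta$ is nonincreasing, it follows that
\begin{equation}\label{omega}
v(F_-)=\chi(F_-),\qquad\omega(G)\ge\omega(F_-).
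\end{equation}
Also, $(\K,[\z]_U)$ determines $[\K\z]_U$, so \eqref{cap} gives
\begin{equation}\label{vup}
\hH([\K\z]_G\mid\K,[\z]_{F_+})\le v(G)+o(1).
\end{equation}

Take a flag of $g$ between $F_-$ and $F_+$. Let $F'\subset F$ be one of its steps, with slope $\beta$. By Lemma~\ref{noise}(a), $0\le\beta\le1$. We will prove
\begin{align}
\alpha(F')-\alpha(F)&\le\beta\,(\eta(F')-\eta(F)),\label{first}\\
\xi(F')-\xi(F)&\ge\beta\dim(F/F')+(1-\beta)(v(F')-v(F)).\label{second}
\end{align}

For \eqref{first}, take a flag $(G_l)$ of $\eta$ between $F'$ and $F$. Denote its slopes by $\mu_l$, and append a final slope $0$. Lemma~\ref{noise}(c) and summation by parts give
\begin{align*}
\alpha(F')-\alpha(F)&\le\sum_l\mu_l\,(g(G_{l-1})-g(G_l))=\sum_l(\mu_l-\mu_{l+1})(g(F')-g(G_l))\\
&\le\beta\sum_l(\mu_l-\mu_{l+1})\dim(G_l/F')=\beta\,(\eta(F')-\eta(F)).
\end{align*}

For \eqref{second}, fix $q$. For $p\in[1:q]$, let $U_p$ attain the minimum in
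\[
f(p)=\min_{F'\subseteq G\subseteq F}\{p\dim(G/F')+q\,v(G)\}.
\]
Consider the lists of subspaces formed by $p$ copies of $F'$ followed by $q-p$ copies of $F$. Choose an invertible matrix $\C$ with positive integer entries for which Theorem~\ref{one} holds for all these lists. This is possible because a nonzero polynomial does not vanish at all positive integer points. Put $\x_l=\K\Z\cc_l$. We claim that
\begin{equation}\label{fp}
\hH\big([\x_{\le p}]_{F'},[\x_{\le q}]_F\mid\K,[\Z]_{F_+}\big)\ge f(p)-o(1).
\end{equation}
Indeed, in the minimum in Theorem~\ref{one} we may replace $U$ by $U+F'$. For $U\supseteq F'$ and $G=U\cap F$,
\[
p\dim(U/F')+(q-p)\dim[U]_F+q\chi(U)=p\dim(G/F')+q\big(\dim(U/G)+\chi(U)\big)\ge f(p).
\]
On the other hand, \eqref{vup} and \eqref{cap} give
\begin{equation}\label{fpup}
\hH\big([\x_{<p}]_{F'},[\x_p]_{U_p},[\x_{\le q}]_F\mid\K,[\Z]_{F_+}\big)\le q\,v(U_p)+(p-1)\dim(U_p/F')+o(1).
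\end{equation}

Let $\mathcal H_p=([\x_{<p}]_{F'},[\x_{\le q}]_F,[\Z]_{F_+},W)$. By subadditivity over the columns of $\Z$, invertibility of $\C$, and the chain rule,
\[
q(\xi(F')-\xi(F))+o(1)\ge\sum_{p=1}^q\Big(\hH([\x_p]_{U_p}\mid\mathcal H_p)+\hH([\x_p]_{F'}\mid[\x_p]_{U_p},\mathcal H_p)\Big).
\]
Up to $o(1)$, the first term is at least $g(U_p)-g(F)\ge\beta\dim(F/U_p)$, by Lemma~\ref{noise}(b) and the flag property. In the second term, condition also on $A$, and recall that $\Z$ is independent of $(A,W)$. Subtracting \eqref{fpup} from \eqref{fp} shows that this term is at least $\dim(U_p/F')-o(1)$. Thus
\[
\xi(F')-\xi(F)\ge\beta\dim(F/F')+\frac{1-\beta}q\sum_{p=1}^q\dim(U_p/F').
\]
We have $f(p+1)-f(p)\le\dim(U_p/F')$, as well as $f(q)\ge q\,v(F')$ and $f(1)\le\dim(F/F')+q\,v(F)$. The last sum is therefore at least $q(v(F')-v(F))-\dim(F/F')$. Letting $q\to\infty$ proves \eqref{second}.

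Finally, write the flag of $g$ as $F_-=F_0\subset\dots\subset F_s=F_+$, with slopes $\beta_1\ge\dots\ge\beta_s\ge\beta_{s+1}=0$. The functions $\xi$, $v$ and $\alpha$ vanish at $F_+$. Summing \eqref{first} and \eqref{second} over the steps gives
\[
\xi(F_-)-v(F_-)-\alpha(F_-)\ge\sum_i\beta_i\big(\omega(F_i)-\omega(F_{i-1})\big)=\sum_i(\beta_i-\beta_{i+1})\big(\omega(F_i)-\omega(F_-)\big).
\]
Now \eqref{omega} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rec}]
Fix an integer $k$, and divide the periods into $k$ nearly equal blocks $S^1,\dots,S^k$. Let $\z_1,\dots,\z_{n_j}$ be the transposed rows of $\X_j$. For $i\in[0:k]$ and $t\in[0:n_j]$, put
\[
W_{i,t}=\Big(Y,\ [A]_{F_+},\ ([A_{S^l}]_{F_-})_{l>i},\ ([\z_l]_{F_+},[\K\z_l]_{F_-})_{l\le t}\Big),\qquad\Delta(i,t)=H([A]_{F_-}\mid W_{i,t}).
\]
Then $\Delta(0,t)=0$, and $\Delta(i,0)=O(inR/k)$ with a constant independent of $k$. By the chain rule,
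\[
\Delta(i,t)-\Delta(i-1,t)=H([A_{S^i}]_{F_-}\mid W_{i,t}).
\]
Since $[A]_{F_-}$, $Y$ and $[\z]_{F_-}$ determine $[\K\z]_{F_-}$, we also have
\begin{align*}
\Delta(i,t)-\Delta(i,t+1)&=I\big([A]_{F_-};[\K\z]_{F_-}\mid[\z]_{F_+},W_{i,t}\big)\\
&\ge H([\K\z]_{F_-}\mid[\z]_{F_+},W_{i,t})-H([\z]_{F_-}\mid[\z]_{F_+}).
\end{align*}
Lemma~\ref{key} with $\sigma=1/k$ now yields, uniformly in $i\ge1$ and $t<n_j$,
\[
\Delta(i,t+1)\le\Big(1-\frac k{n_j}\Big)\Delta(i,t)+\frac k{n_j}\Delta(i-1,t)+o(R).
\]
Let $\zeta$ be binomial with parameters $n_j$ and $k/n_j$. It has mean $k$ and variance at most $k$. Iterating the recursion gives
\[
\Delta(k,n_j)\le\E\,\Delta\big((k-\zeta)_+,0\big)+o(nR)\le O(nR/\sqrt k)+o(nR).
\]
The left side is the entropy of $[A]_{F_-}$ given $[\T]_{F_-}$, $[\X_{\le j}]_{F_+}$ and $Y$. It does not depend on $k$, so it is $o(nR)$.

It remains to recover $[\X_j]_{F_-}$. Theorem~\ref{one} with $q=1$, together with \eqref{omega}, gives
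\[
H\big([\z]_{F_-}\mid[\K\z]_{F_-},[\z]_{F_+},\K\big)=o(R).
\]
The map $\z\mapsto[\K\z]_{F_-}$ is determined by $([A]_{F_-},Y)$, so this pair may replace $\K$ in the conditioning. Sum over the $n_j$ rows.
\end{proof}

We now return to equal sides $n_i=n$ and to the original, untranslated alphabets.

\begin{theorem}\label{main}
Fix $N\ge2$ and laws $P_{i,r}$ as in Section~\ref{s2}, on arbitrary finite real alphabets. For every sequence $R=R(n)$ of positive multiples of $\tau$ and every fixed $\epsilon\in(0,1)$,
\[
\log M^\star(n,\epsilon)\sim H(\T)\sim\min_{U\subseteq D}\Big\{nR\,h(U)+\tfrac12\dim(U)\,n^N\log(R+1)\Big\}\sim\Psi_n.
\]
In particular, $\log M^\star(n,\epsilon)\sim n\sum_{i=1}^N\sum_{r=1}^RH(P_{i,r})$ if and only if
\[
\limsup_{n\to\infty}\frac R{n^{N-1}\log n}\le\frac{N-1}{2\mu_1},\qquad\text{where}\quad\mu_1=\max_{0\ne U\subseteq D}\frac{h(0)-h(U)}{\dim U}.
\]
\end{theorem}
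\begin{proof}
The pair $(\dim U,h(U))$ takes finitely many values. By passing to subsequences, we may assume that one fixed $U$ attains the minimum, and that $R/(n^{N-1}\log n)$ has a limit in $[0,\infty]$.

\emph{Achievability.} We construct a set $\mathcal A_n$ with $\Pr\{\T\in\mathcal A_n\}\to1$ and $\log|\mathcal A_n|\le(1+o(1))\Phi_n$. If $U=0$, take the tensors generated by typical factors.

If $U\ne0$, its optimality forces $R\to\infty$. By Remark~\ref{shift}, translating the alphabets costs $o(\Phi_n)$ nats. Typical values of $([\X_i]_U)_i$ can be indexed with $(1+o(1))nR\,h(U)$ nats, and they determine $[\T]_U$. As in the proof of \eqref{cap}, $\T$ is then determined by $\dim U$ integer tensors whose entries have variance $O(R)$. By Markov's inequality, each lies within Euclidean distance $(n^NR\log R)^{1/2}$ of its mean with probability $1-o(1)$. Comparing volumes shows that such a ball contains at most $(O(R\log R))^{n^N/2}$ integer points. This gives $\mathcal A_n$, and hence $\log M^\star(n,\epsilon)\le(1+o(1))\Phi_n$.

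The logarithm of the number of all possible values of $\T$ is
\begin{equation}\label{supp}
O\big(\min\{nR,\ n^N\log(R+1)\}\big)=O(\Phi_n).
\end{equation}
It follows that $H(\T)\le(1+o(1))\Phi_n$ as well.

\emph{Entropy converse.} We show that $H(\T)\ge(1-o(1))\Psi_n$, which suffices because $\Psi_n\ge\Phi_n$. Let $(G_l)$ be the flag used in \eqref{Psi}.

Suppose first that $R$ is critical. We may translate the alphabets, by Remark~\ref{shift}. Then
\[
H(\T)=\sum_lH([\T]_{G_{l-1}}\mid[\T]_{G_l})\ge\sum_lH([\T]_{G_{l-1}}\mid[\X_{\le N}]_{G_l}).
\]
Let $R_l$ be the largest multiple of $\tau$ not exceeding $\min\{R,n^{N-1}L/\mu_l\}$. In the $l$th term, condition on all components after the first $R_l$. By the flag property, the remaining tensor satisfies \eqref{hall} with $j=N$, $F_-=G_{l-1}$ and $F_+=G_l$. Proposition~\ref{rec} shows that this term is at least
\[
nR_l\,(h(G_{l-1})-h(G_l))-o(nR)=d_l\min\{nR\mu_l,n^NL\}-o(nR).
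\]
Summing over $l$ proves the claim in this case.

Next suppose that $R=o(n^{N-1}\log n)$, and put $k=\lfloor n^{N-1}L/(\mu_1R)\rfloor$. A sum of $k$ independent copies of $\T$ is a tensor of our model with the critical number $kR$ of components. By subadditivity and the case just proved, $kH(\T)\ge(1-o(1))nkR\,h(0)$. This is enough, since $\Psi_n\le nR\,h(0)$.

Finally suppose that $R/(n^{N-1}\log n)\to\infty$, so that $m\log R=o(R)$ for $m=n^{N-1}$. Again we may translate the alphabets. Let $\z'$ be an independent copy of $\z$. Outside an event of probability $\exp(-\Omega(R))$, every possible difference of letters occurs $\Omega(R)$ times within each type in $\z-\z'$. For such a difference vector, Lemma~\ref{anti} applies with $\kappa=\dim D$. Shannon entropy is at least collision entropy, so Jensen's inequality gives
\[
H(\T)\ge nH(\K\z\mid\K)\ge-n\log\Pr\{\K(\z-\z')=0\}\ge\tfrac12(\dim D-o(1))\,n^N\log R.
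\]
This is at least $(1-o(1))\Psi_n$.

\emph{Strong converse.} Let $\mathcal D_n$ be the set of tensors decoded correctly by an optimal scheme, and put $p_n=\Pr\{\T\in\mathcal D_n\}\ge1-\epsilon$. Distinguish whether $\T$ lies in $\mathcal D_n$, in $\mathcal A_n\setminus\mathcal D_n$, or in neither. By \eqref{supp},
\[
(1-o(1))\Phi_n\le H(\T)\le\log3+p_n\log M^\star(n,\epsilon)+(1-p_n)\Phi_n+o(\Phi_n).
\]
Since $p_n$ is bounded away from zero, $\log M^\star(n,\epsilon)\ge(1-o(1))\Phi_n$.

For the last assertion, note that $\sum_ld_l\mu_l=h(0)$. Hence $\Psi_n\sim nR\,h(0)$ exactly when $R\mu_1\le(\frac12+o(1))n^{N-1}\log(R+1)$, which is the stated condition.
\end{proof}

\begin{remark}
Taking $R=\tau$ recovers the threshold of \cite{Vu} without using uniqueness of the CP decomposition. In general there is one transition for each distinct slope, at $R\sim\frac{N-1}{2\mu_l}n^{N-1}\log n$. Up to the first of them, the factors have conditional entropy $o(nR)$ given $\T$. The theorem is a first-order statement: it asserts neither exact uniqueness of the factors nor the existence of an efficient encoder.
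\end{remark}

\end{document}
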